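# Non-convergent Itoh–Abe iterations in total variation denoising of manifold valued images

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cyclic Itoh–Abe scheme of Celledoni, Eidnes, Owren and Ringholm on the strongly convex total variation denoising energy. Images take values in an even-dimensional Cartan–Hadamard manifold and are updated one atom at a time in a smooth frame. We assume that the minimizer has exactly one pair of equal neighbours and satisfies explicit nondegeneracy conditions. For orthogonal frames, and for the standard frame of diffusion tensor imaging (DTI), these assumptions hold for almost all images in a nonempty open set, on any grid with at least two atoms. We prove that for all but finitely many constant time steps, the iterates fail to converge from almost every starting point near the minimizer. They accumulate on a continuum of non-stationary points, while the energy approaches a non-optimal value at the exact order $1/k$. From an open set of starting points, no rule for choosing time steps below a given bound can even halve the energy error.

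**Keywords**: Discrete gradients, Riemannian manifolds, total variation, lower bounds, DTI denoising.

**Classification**: 37N40, 65K10, 90C25, 90C56

## 1 Introduction

Discrete gradient methods decrease an energy for every positive time step, which makes them attractive for optimization [8]. In [5], Celledoni, Eidnes, Owren and Ringholm extend the Itoh–Abe discrete gradient [10] to Riemannian manifolds. For coercive $C^1$ energies and time steps in a compact subinterval of $(0,\infty)$, they prove that accumulation points are stationary. Their main application is total variation (TV) denoising of manifold valued images [16]. They observe a rate approaching $1/k^2$ in a DTI experiment, and they ask which rates can be proved and how time steps should be chosen to accelerate the method.

The TV energy is not differentiable where neighbouring atoms coincide, so it lies outside that convergence theorem. For DTI it is, however, strongly geodesically convex. On smooth strongly convex Euclidean problems the method converges linearly [6]. One might therefore hope that the theorem extends to TV denoising, at least for typical starting points or well chosen time steps. We show that a single pair of coinciding atoms in the minimizer can rule this out.

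It is well known that coordinate methods can stop at a non-optimal point of a kink; see [7] for scalar TV. The closest work is that of Riis, Ehrhardt, Quispel and Schönlieb [14]. They prove Clarke stationarity for Euclidean Itoh–Abe methods with random or cyclically dense directions, and give examples showing that conditions on the directions are needed. A spurious fixed point does not by itself determine what happens to iterates starting off the kink. In our examples the iterates never reach the kink, and they have no limit.

Non-convergent orbits are known for other methods. Powell's example for exact coordinate search [13] is nonconvex and is destroyed by small perturbations. Bolte and Pauwels [4] construct a smooth convex function with a continuum of minimizers on which alternating minimization does not converge. Ríos-Zertuche [15] constructs a subgradient sequence accumulating on a circle of critical points of a nonconvex function. Here the energy is the standard one, its minimizer is unique, and the failure occurs for almost every nearby starting point. We know of no earlier result of this kind for a discrete gradient method.

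We prove three theorems. All concern starting points near a nondegenerate minimizer with exactly one pair of equal neighbours.

1. From an open set of starting points, no sequence of time steps in $(0,\tau_{\max}]$ removes more than a prescribed small fraction of the energy error (Theorem 1).
2. For time steps in $[\tau_{\min},\tau_{\max}]$, the energy of every orbit starting off the kink converges at the exact order $1/k$. Unless the orbit tends to the minimizer, it does not converge (Theorem 2).
3. Under a non-resonance condition, and for all but finitely many constant time steps, the orbits that tend to the minimizer start in a null set (Theorem 3).

The main observation is that a coordinate update near the kink is almost a Lorentz reflection. In even dimensions the product of these reflections is generically a rotation, and remains one under perturbation. This forces the two atoms to drift along a level set of the energy.

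We use several classical tools: the triangular formula for a product of reflections [9], a change of variables modelled on the guiding centre of a charged particle [12], the ODE method for limit sets [3], and Poincaré normal forms and invariant cones [1]. The arguments needed are given in full.

Section 2 states the problem and the assumptions, and Section 3 analyses the scheme. Section 4 verifies the assumptions for vector valued and DTI images. The last section lists what remains open.

### Notation and preliminaries

| Notation | Description |
|---|---|
| $M$, $g$, $d_M$ | Cartan–Hadamard manifold of dimension $d$, its metric and distance |
| $E_1,\dots,E_d$ | smooth frame on $M$, not necessarily orthogonal |
| $\phi$ | smooth map $TM\to M$ with $\phi_x(0)=x$ and $d\phi_x(0)=\mathrm{id}$ |
| $N\ge2$, $n=Nd$ | number of atoms (pixels), dimension of $M^N$ |
| $i\sim j$ | neighbouring atoms in a rectangular grid |
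| $x\lesssim y$, $x\asymp y$ | $x\le Cy$; both $x\lesssim y$ and $y\lesssim x$ |

We use the following standard facts. Each $\exp_x$ is a diffeomorphism, and $d_M$ is smooth off the diagonal. Along geodesics, $d_M$ is jointly convex and $\frac12d_M(\cdot,x)^2$ is strongly convex [2].

Constants may depend on the energy, the frame, $\phi$ and the stated bounds on the time steps. They do not depend on the orbit, or on the size of a sufficiently small neighbourhood of the minimizer.

## 2 The problem

Given a noisy image $s\in M^N$ and $\lambda>0$, we consider

$$V(u)=\frac12\sum_i d_M(u_i,s_i)^2+\lambda\sum_{i\sim j}d_M(u_i,u_j).\tag{2.1}$$

This is the energy of [5, Section 4.2] with $\beta=2$ and $\gamma=1$. It is coercive and strongly convex, so its minimizer $u^*$ is its only stationary point. Write $V^*=V(u^*)$.

Suppose exactly one pair of neighbours coincides in $u^*$. Label these atoms $1$ and $2$, and call their common value $y^*$. Then

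$$(V(u)-V^*)/\lambda=d_M(u_1,u_2)+F(u),$$

where $F$ is smooth near $u^*$. The optimality conditions at $u^*$ are

$$\operatorname{grad}_1F=-\operatorname{grad}_2F=:a,\qquad \|a\|\le1,\qquad \operatorname{grad}_iF=0\quad(i\ge3).\tag{2.2}$$

**Definition 1.** The minimizer has a *simple contact* if exactly one pair of neighbours coincides and $\|a\|<1$.

For a simple contact, put $G_{ij}=g(E_i,E_j)$ and $b_j=g(a,E_j)$ at $y^*$. The matrix $H=G-bb^T$ is positive definite. Let $L$ be the lower triangular matrix with $L+L^T=H$, and set

$$R=(L^{-1}L^T)^2.$$

We use two conditions, of which the second implies the first.

- **(C1)** $1$ is not an eigenvalue of $R$.
- **(C2)** The eigenvalues of $R$ are distinct, and no product of three of them, with repetitions allowed, equals $1$.

For an orthogonal frame, (C1) says exactly that $d$ is even and no $b_j$ vanishes. This is shown in Section 4, together with the genericity of (C2).

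Finally, define the reduced energy

$$W(y)=\min\{V(u):u_1=u_2=y\},\qquad y\in M.$$

## 3 Numerical scheme

We use Algorithm 1 of [5] without its stopping test. One iteration, or *sweep*, visits the atoms in a fixed order. We choose the labels so that atom 1 comes before atom 2; they need not be consecutive.

At an atom with value $x$, coefficients $\alpha_1,\dots,\alpha_d$ are computed in turn. Let $f(\alpha)$ be the energy with this atom placed at

$$\phi_x(\alpha_1E_1+\dots+\alpha_{j-1}E_{j-1}+\alpha E_j)$$

and all other atoms at their latest values. Then $\alpha_j$ solves

$$f(\alpha)-f(0)=-\alpha^2/\tau,\tag{3.1}$$

where $\tau=\tau_k$ is the time step of the sweep. The root $0$ is allowed only if $f$ has no negative directional derivative at $0$. Otherwise a nonzero root exists by the intermediate value theorem, as in [14, Lemma 3.1]. Our results hold for every admissible choice of roots.

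The iterates are denoted by $u^k$, and $V_\infty=\lim_kV(u^k)$. Throughout this section we assume a simple contact and (C1). In the proofs we replace $V$ by $(V-V^*)/\lambda$ and $\tau$ by $\lambda\tau$, which leaves the iterates unchanged.

### 3.1 Coordinate updates as reflections

Near $u^*$ we use coordinates $(y,z,w)$, defined as follows.

- $y$ is the position of $u_2$ in a chart centred at $y^*$.
- $z\in\mathbb R^d$ represents $\exp_{u_2}^{-1}(u_1)$ in a smooth orthonormal frame.
- $w\in\mathbb R^{n-2d}$ represents the other atoms in the charts $t\mapsto\phi_{u_i^*}(\sum_jt_jE_j)$. It is absent if $N=2$.

Thus $V=|z|+F(y,z,w)$. By strong convexity, $F(y,0,w)$ has a positive definite Hessian at the origin. Its minimizer $w(y)$ with respect to $w$ is therefore smooth, and $W(y)=F(y,0,w(y))$ has a nondegenerate minimum at $0$. Put

$$r=|z|,\qquad \eta=w-w(y),\qquad Q=F(y,0,w)-W(y)\asymp|\eta|^2.$$

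Equip $\mathbb R^{1+d}$ with the Lorentz form $\langle(t,z),(t',z')\rangle=z\cdot z'-tt'$. The vector $P=(r,z)$ satisfies $\langle P,P\rangle=0$.

Let $e_j(y)$ and $\chi_j(y)$ represent $E_j(y)$ in the orthonormal frame and in the chart, respectively. At $z=0$, moving atom 1 along $E_j$ gives $(y,z)$ the velocity $(0,e_j)$. Moving atom 2 along $E_j$ gives it the velocity $(\chi_j,-e_j)$. With $a(y)=\partial_zF(y,0,w(y))$, the corresponding velocities of $(-F,z)$ at $(y,0,w(y))$ are

$$n_j=(-a(y)\cdot e_j,\;e_j),\qquad n_{d+j}=-n_j-(\nabla W\cdot\chi_j,\;0),\qquad 1\le j\le d.\tag{3.2}$$

For small $y$ we have $\langle n_i,n_i\rangle>0$. For any $P\in\mathbb R^{1+d}$, set $P_0=P$ and apply the $2d$ reflections

$$P_i=P_{i-1}+\beta_in_i,\qquad \beta_i=-2\frac{\langle P_{i-1},n_i\rangle}{\langle n_i,n_i\rangle}.\tag{3.3}$$

Define linear maps $\Lambda(y)P=P_{2d}$ and $B(y)P=\sum_j\beta_{d+j}\chi_j$. They will approximate the new value of $P$ and the displacement of $y$ after one sweep.

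**Lemma 1.** *For small $y$, the number $1$ is a simple eigenvalue of $\Lambda(y)$. It has a smooth eigenvector $T(y)$ with $T(0)=(1,-a)$ and $\langle T,T\rangle<0$. The vector field $v(y)=B(y)T(y)$ satisfies*

$$\nabla W(y)\cdot v(y)=0,\qquad |v(y)|\asymp|y|.\tag{3.4}$$

*Proof.* At $y=0$ we have $n_{d+j}=-n_j$. The vectors $n_1,\dots,n_d$ have Gram matrix $H$ and span the orthogonal complement of $(1,-a)$. If the first $d$ reflections send $\sum_jx_jn_j$ to $\sum_jx_j'n_j$, then (3.3) reads $Lx'+L^Tx=0$. Hence $\Lambda(0)$ fixes $(1,-a)$ and acts as $R$ on its complement. By (C1), its eigenvalue $1$ is simple.

For small $y$, exactly one eigenvalue of $\Lambda(y)$ is near $1$. Since $\Lambda(y)$ preserves the Lorentz form, its spectrum is invariant under inversion. This eigenvalue therefore equals $1$, and its simplicity gives a smooth eigenvector $T$.

By (3.2) and (3.3),

$$\langle(1,-a(y)),\Lambda P-P\rangle=\nabla W\cdot BP.$$

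Taking $P=T$ proves the first part of (3.4). Also $v(0)=0$, so $|v|\lesssim|y|$.

For the reverse bound, run (3.3) from $P=T$. The $\chi_j$ form a basis, so $\beta_{d+j}=O(|v|)$. The last $d$ components of $\Lambda T=T$ give $\beta_j=\beta_{d+j}$. Hence $P_i=T+O(|v|)$ and $\langle T,n_i\rangle=O(|v|)$ for all $i$. But $\langle T,n_j+n_{d+j}\rangle$ equals $\nabla W\cdot\chi_j$ times the first component of $T$, which is close to $1$. Thus $|y|\asymp|\nabla W|\lesssim|v|$. ∎

Let $\Pi$ be the projection onto $T^\perp$ along $T$. The map $I-\Lambda$ is invertible on $T^\perp$, so $K=B(I-\Lambda)^{-1}\Pi$ is smooth in $y$. Define the amplitude and the guiding centre by

$$\rho=\frac{\langle P,T(y)\rangle}{\langle T(y),T(y)\rangle},\qquad Y=y+K(y)P.$$

For $P=(r,z)$ we have $\rho\asymp r$ and $Y-y=O(r)$. The choice of $K$ gives

$$BP+K(\Lambda P-P)=\rho\,v(y).\tag{3.5}$$

We now compare this model with the scheme. Work in the invariant set $U=\{V<V^*+\varepsilon\}$, which shrinks to $u^*$ as $\varepsilon\to0$. A superscript $+$ denotes a value after one sweep.

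From now on, $\alpha_1,\dots,\alpha_{2d}$ are the coefficients of atoms 1 and 2, and $\alpha_w$ is the vector of the other coefficients. Let $h$ be the Euclidean norm of the vector of all $n$ coefficients. Set

$$D=V(u)-V(u^+)=h^2/\tau,\qquad \kappa=r+|\eta|+h/\tau.$$

**Lemma 2.** *Fix $\tau_{\max}$. For small $\varepsilon$, every sweep from $U$ with $0<\tau\le\tau_{\max}$ satisfies*

$$h\lesssim\tau,\qquad |\alpha_i|\lesssim r,\qquad |\alpha_w|\lesssim r+|\eta|,\tag{3.6}$$

$$|\eta|\lesssim r+|\alpha_w|/\tau,\qquad \min(r,\tau)\lesssim h,\tag{3.7}$$

$$Y^+=Y+\rho\,v(Y)+O(r\kappa),\qquad \rho^+=\rho+O(r\kappa).\tag{3.8}$$

*Proof.* Since $h^2\le\varepsilon\tau_{\max}$, all the curves traced during the sweep stay near $u^*$. There $V$ is Lipschitz, so (3.1) gives $h\lesssim\tau$. In particular $\kappa$ is bounded.

Consider update $i$ of the pair. Let $\tilde e_i$ and $\tilde b_i$ be the changes in $z$ and $F$ divided by $\alpha_i$, understood as derivatives if $\alpha_i=0$. Put $\tilde n_i=(-\tilde b_i-\alpha_i/\tau,\;\tilde e_i)$. By smoothness,

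$$(-\tilde b_i,\tilde e_i)=n_i(y)+O(r+|\eta|+h),\qquad \tilde n_i=n_i(y)+O(\kappa).$$

Since $\|a\|<1$, the difference $|\tilde e_i|-|\tilde b_i|$ is bounded below by a positive constant. If $\tilde z$ is the value of $z$ before the update, dissipation gives $|\tilde z+\alpha_i\tilde e_i|\le|\tilde z|+|\alpha_i\tilde b_i|$. Thus $|\alpha_i|\lesssim|\tilde z|$, and $|\alpha_i|\lesssim r$ by induction.

Let $\tilde P_i$ be the value of $(|z|,z)$ after the update. Then

$$\tilde P_i=\tilde P_{i-1}+\alpha_i\tilde n_i,\qquad 2\langle\tilde P_{i-1},\tilde n_i\rangle+\alpha_i\langle\tilde n_i,\tilde n_i\rangle=0.\tag{3.9}$$

The first identity is (3.1). If $\alpha_i\ne0$, the second holds because $\tilde P_{i-1}$ and $\tilde P_i$ are both null vectors. If $\alpha_i=0$, then either $\tilde P_{i-1}=0$, or $\langle\tilde P_{i-1},\tilde n_i\rangle=|\tilde z|f'(0)=0$.

Replacing $\tilde n_i$ by $n_i$ in (3.9) causes errors $O(r\kappa)$. Comparison with (3.3), by induction on $i$, gives $\alpha_i=\beta_i+O(r\kappa)$ and

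$$P^+=\Lambda(y)P+O(r\kappa),\qquad y^+=y+B(y)P+O(r\kappa).\tag{3.10}$$

Now (3.8) follows from (3.5), the identity $\langle\Lambda P,T\rangle=\langle P,T\rangle$, and the fact that $y^+-y$ and $Y-y$ are $O(r)$.

Equation (3.9) also gives $|\langle P,n_j\rangle|\lesssim h+r\kappa$ for $j\le d$. Only multiples of $(1,-a(y))$ are orthogonal to all these $n_j$, and no nonzero multiple is null. By compactness, $\max_{j\le d}|\langle P,n_j\rangle|\gtrsim r$. Absorbing the term $r(r+|\eta|)$, we get $r\lesssim h(1+r/\tau)$. This proves the second part of (3.7).

For an update of any other atom, $f$ is smooth and $f''$ is bounded below by a positive constant. Hence $|\alpha|\lesssim|f'(0)|$, and induction gives $|\alpha_w|\lesssim r+|\eta|$. Finally, $-\alpha/\tau$ is a divided difference of $F$. It differs by $O(r+|\alpha_w|)$ from the derivative of $F$ at $(y,0,w)$ along the corresponding frame vector. The vector of these derivatives has norm $\asymp|\eta|$, which proves the first part of (3.7). ∎

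### 3.2 A lower bound for arbitrary time steps

The next lemma shows that the scheme dissipates essentially only the excess energy

$$Z=V(u)-W(Y).$$

**Lemma 3.** *In the setting of Lemma 2, for small $\varepsilon$,*

$$Z\asymp V(u)-W(y)\asymp r+|\eta|^2,\qquad \tfrac12D\le Z-Z^+\le2D,\tag{3.11}$$

$$\big|\sqrt{W(Y^+)}-\sqrt{W(Y)}\big|\lesssim D.\tag{3.12}$$

*Proof.* We have

$$V(u)-W(y)=r+[F(y,z,w)-F(y,0,w)]+Q.$$

As $\varepsilon\to0$, the bracket is at most $(\|a\|+o(1))r$ in absolute value, and $W(Y)-W(y)=o(1)r$. This proves the first part of (3.11).

If $r\le\tau$, then (3.7) gives $r\lesssim h$ and $\kappa\lesssim h/\tau$, so $r\kappa\lesssim D$. If $r>\tau$, then $\tau\lesssim h$, so $|Y^+-Y|\lesssim h\lesssim D$. In both cases

$$Y^+-Y=\sigma v(Y)+O(D),\qquad \sigma^2\lesssim D,$$

with $\sigma=\rho$ in the first case and $\sigma=0$ in the second. Taylor's formula and $\nabla W\cdot v=0$ give

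$$|W(Y^+)-W(Y)|\lesssim(|Y|+D)D.\tag{3.13}$$

For small $\varepsilon$ the left side is at most $D/2$, which completes (3.11).

If $|Y|>D$, dividing (3.13) by $\sqrt{W(Y)}\asymp|Y|$ proves (3.12). If $|Y|\le D$, both $W(Y)$ and $W(Y^+)$ are $O(D^2)$, and (3.12) follows again. ∎

**Theorem 1.** *Assume a simple contact and (C1), and let $\tau_{\max}>0$. There are $\varepsilon,C>0$ such that, for every $u^0$ with $V(u^0)<V^*+\varepsilon$ and every sequence $\tau_k\in(0,\tau_{\max}]$,*

$$V(u^0)-V_\infty\le C\big(V(u^0)-W(u_2^0)\big).$$

*Consequently, for each $\theta\in(0,1)$ there is an open set of starting points, with $u^*$ in its closure, from which every such sequence gives*

$$V(u^k)-V^*\ge\theta\,\big(V(u^0)-V^*\big)>0\qquad\text{for all }k.$$

*Proof.* Summing (3.11) gives $\sum_kD_k\le2Z_0$, which proves the first claim. For the second, take the open subset of $U$ where

$$C\big(V(u)-W(u_2)\big)<(1-\theta)\big(V(u)-V^*\big).$$

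It contains $(y,0,w(y))$ for every small $y\ne0$. ∎

**Remark:** The open set does not depend on the sequence of time steps. The bound therefore covers adaptive and random rules, rules with full knowledge of $V$, and steps tending to zero.

### 3.3 Convergence rate and accumulation points

**Theorem 2.** *Assume a simple contact and (C1), and let $0<\tau_{\min}\le\tau_{\max}$. There is $\varepsilon>0$ such that the following holds whenever $\tau_k\in[\tau_{\min},\tau_{\max}]$, $V(u^0)<V^*+\varepsilon$ and $u_1^0\ne u_2^0$. For all large $k$,*

$$V(u^k)-V_\infty\asymp\frac1k,\qquad d_{M^N}(u^k,u^{k+1})\asymp\frac1k.$$

*Moreover, exactly one of the following occurs.*

*(i) The iterates converge to $u^*$.*

*(ii) $V_\infty>V^*$, and the iterates do not converge. Their set $\Gamma$ of accumulation points is compact and connected, contains no stationary point, and satisfies*

$$\operatorname{diam}\Gamma\gtrsim\max_{u\in\Gamma}d_{M^N}(u,u^*).$$

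*In case (ii) with $d=2$, the accumulation points of $u_2^k$ fill the closed curve $\{W=V_\infty\}$ around $y^*$.*

*Proof.* Take $\varepsilon$ so small that $r\le\tau_{\min}$ in $U$. Lemma 2 gives

$$h\asymp\kappa\asymp r+|\eta|,\qquad \rho^+=\rho\,\big(1+O(r+|\eta|)\big).$$

In particular, $r$ stays positive.

We next show that $\eta$ becomes $O(r)$. Regard $Q$ as a function of $(y,w)$. While the other atoms are updated, the coordinates of the pair stay within $O(r)$ of $(y,0)$. Summing (3.1) over those updates gives

$$Q(y,w^+)-Q(y,w)=-|\alpha_w|^2/\tau+O(r|\alpha_w|).$$

Since $\partial_yQ=0$ where $\eta=0$, replacing $y$ by $y^+$ changes $Q(y,w^+)$ by $O(r(r+|\eta|))$. By (3.6), (3.7) and Young's inequality, there is $c\in(0,1)$ with

$$Q^+\le(1-c)Q+Cr^2.$$

For small $\varepsilon$, it follows that $(Q/\rho^2)^+\le(1-c/2)\,Q/\rho^2+C'$. Hence, for a fixed large $C_0$, every orbit under consideration enters the invariant set

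$$U_0=\{u\in U:\ r>0,\ Q\le C_0\rho^2\}.$$

In $U_0$ we have $Z\asymp\rho\asymp r\asymp h$ and $Z-Z^+\asymp Z^2$. Thus $1/Z^+-1/Z\asymp1$, and an orbit starting in $U_0$ satisfies

$$Z_k\asymp\frac1{k+1/Z_0}.\tag{3.14}$$

Both rates follow, since $V(u^k)-V_\infty=\sum_{l\ge k}D_l\asymp Z_k$.

If $V_\infty=V^*$, strong convexity gives (i). Suppose $V_\infty>V^*$. The set $\Gamma$ is compact and connected because the orbit is bounded and its increments tend to zero. It does not contain $u^*$. Since $r_k$ and $\eta_k$ tend to zero,

$$\Gamma=\{(y,0,w(y)):y\in\Gamma'\},$$

where $\Gamma'\subset\{W=V_\infty\}$ is the set of accumulation points of $Y_k$. By (3.8), for large $k$,

$$Y_{k+1}=Y_k+\rho_kv(Y_k)+O(\rho_k^2),\qquad \sum_k\rho_k=\infty,\qquad \sum_k\rho_k^2<\infty.$$

This is a perturbed Euler scheme for $\dot y=v(y)$, whose flow $\Phi_t$ preserves $W$. Let $Y_{k_m}\to y\in\Gamma'$ and $t>0$. Let $l_m$ be the first index with $\sum_{k_m\le k<l_m}\rho_k\ge t$. Gronwall's inequality gives $Y_{l_m}\to\Phi_t(y)$. Thus $\Gamma'$ contains the forward orbit of each of its points.

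Since $v$ is Lipschitz, a fixed small $t$ gives $|\Phi_t(y)-y|\ge t|v(y)|/2\gtrsim|y|$, by (3.4). This proves the diameter bound. If $d=2$, the small level set $\{W=V_\infty\}$ is a simple closed curve by the Morse lemma. The field $v$ is tangent to it and has no zero on it, so the curve is a single periodic orbit. ∎

**Remark:** The lower bound $1/k$ holds even if the error is measured against the limit $V_\infty$ of the run itself. In particular, no $O(1/k^2)$ estimate is possible in this setting.

### 3.4 Almost every starting point

It remains to show that alternative (i) is exceptional.

**Theorem 3.** *Assume a simple contact and (C2). Let the time step $\tau>0$ be constant and lie outside a set of at most $n-2d$ exceptional values. There is $\varepsilon>0$ such that alternative (ii) of Theorem 2 holds for all $u^0$ with $V(u^0)<V^*+\varepsilon$, apart from a set of Hausdorff dimension at most $n-d$. In particular, the iterates fail to converge from almost every starting point near $u^*$.*

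*Proof.* Steps 1–4 hold for every $\tau>0$. They show that

$$U_*=\{u^0\in U_0:\ u^k\to u^*\}$$

has Hausdorff dimension at most $n-d$.

*Step 1: a smooth extension.* Treat the first component of $P$ as an independent variable, so that $(y,P,w)\in\mathbb R^{n+1}$. Define the updates of the pair by (3.9), and the other updates by (3.1) divided by $\alpha$. These equations are smooth. At the origin, their derivatives with respect to the unknown coefficient are $\langle n_i,n_i\rangle>0$ and $1/\tau+A_{jj}/2>0$, respectively, where $A=\partial_w^2F(0)$.

The implicit function theorem gives a smooth map $\Psi$ near $0\in\mathbb R^{n+1}$. For small $\varepsilon$ all admissible coefficients are small, so the sweep on $U$ is the restriction of $\Psi$ to the cone $P=(|z|,z)$.

For $\Psi$, all coefficients vanish when $P=0$ and $\eta=0$, and (3.9) gives $\alpha_i=O(|P|)$. The comparison in Lemma 2 therefore applies. It gives (3.8) and (3.10) with errors $O(|P|(|P|+|\eta|))$.

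The Lorentz form is positive definite on $T^\perp$, where $\Lambda$ is an isometry of determinant $1$. By (C2), its eigenvalues there are distinct and differ from $1$, and hence also from $-1$. They form conjugate pairs $\mu_j(y),\bar\mu_j(y)$ of modulus one, for $1\le j\le d/2$. Choose smooth eigenvectors $T_j(y)$ for the $\mu_j(y)$ and write

$$P=\rho\,T(y)+\operatorname{Re}\sum_j\zeta_jT_j(y),\qquad \zeta\in\mathbb C^{d/2}.$$

Normalize the $T_j$ so that the cone is $\rho=|\zeta|$. Then $(Y,\rho,\zeta,\eta)$ are smooth coordinates near $0\in\mathbb R^{n+1}$. Up to errors $O(|P|(|P|+|\eta|))$,

$$Y^+=Y+\rho\,v(Y),\qquad \rho^+=\rho,\qquad \zeta_j^+=\mu_j(Y)\zeta_j.\tag{3.15}$$

The linear part of $\eta^+$ is $\mathcal N\eta$ plus a linear function of $(\rho,\zeta)$. Here

$$\mathcal N=(I/\tau+L_A)^{-1}(I/\tau-L_A^T),$$

and $L_A$ is lower triangular with $L_A+L_A^T=A$. This is the Itoh–Abe iteration for $\frac12\eta^TA\eta$, which is an over-relaxation method [11]. It strictly decreases that energy for $\eta\ne0$, so it is a strict contraction in the $A$-norm. It is invertible unless $\tau=2/A_{jj}$ for some $j$. These are the exceptional values.

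*Step 2: a normal form.* Write $O_m$ for a smooth function whose derivatives of order less than $m$ vanish at the origin. The spectrum of $\mathcal N$ avoids the unit circle. Solving a Sylvester equation, we may therefore subtract a linear function of $(\rho,\zeta)$ from $\eta$ to obtain $\hat\eta$ with

$$\hat\eta^+=\mathcal N\hat\eta+O_2.\tag{3.16}$$

Let $x=(\rho,\zeta,\bar\zeta,\hat\eta)$, and let $\mathcal L$ be the linear part of $x\mapsto x^+$. The errors in (3.15) are $O(|x|^2)$, so their quadratic parts depend only on $x$. Adding a quadratic form $p(x)$ to a component of $Y$ changes the quadratic part of its error by $p\circ\mathcal L-p$. Adding $p(x)$ to $\zeta_j$ changes it by $p\circ\mathcal L-\mu_j(0)p$.

The operator $p\mapsto p\circ\mathcal L$ has spectral radius less than one on the span of the monomials containing $\hat\eta$. It is diagonal on the remaining monomials. By (C2), its eigenvalue $1$ belongs only to $\rho^2$ and the $|\zeta_j|^2$, and its eigenvalue $\mu_j(0)$ belongs only to $\rho\zeta_j$. All other quadratic terms in the errors can thus be removed.

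Call the new variables $\hat Y$ and $\hat\zeta$, and put $J=v'(0)$. On the cone $\rho^2=\sum_j|\zeta_j|^2$, so there

$$\begin{aligned}\hat Y^+&=\hat Y+\rho J\hat Y+\sum_j\omega_j|\hat\zeta_j|^2+O_3,\\ \hat\zeta_j^+&=m_j\,(1-\gamma_j\rho)\,\hat\zeta_j+O_3,\qquad m_j=\mu_j(\hat Y)e^{i\sigma_j\rho},\end{aligned}\tag{3.17}$$

with constants $\omega_j\in\mathbb R^d$ and $\gamma_j,\sigma_j\in\mathbb R$. Note that $|m_j|=1$. By (3.4), $J$ is skew-adjoint for the inner product defined by $W''(0)$.

The variables $(\hat Y,\hat\zeta,\hat\eta)$ are bi-Lipschitz coordinates on $U$. Indeed, the cone is the Lipschitz graph $\rho=|\zeta|$, and the quadratic corrections have small Lipschitz constants.

*Step 3: every $\gamma_j$ is positive.* Suppose $\gamma_j\le0$. Start from the point of $U_0$ with $Y=0$, $\eta=0$, $\zeta_j=t>0$ and all other components of $\zeta$ zero. Fix $\ell>1$ and run $k=\lfloor\ell/t\rfloor$ sweeps.

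By (3.8), (3.14) and Gronwall's inequality, all variables remain bounded by $C_\ell t$. Then (3.17) gives $|\hat\zeta_j|\ge t-C_\ell't^2$ after $k$ sweeps. On the other hand, (3.14) gives $|\hat\zeta_j|\le Ct/\ell$ with $C$ independent of $\ell$. Taking $\ell$ large and then $t$ small gives a contradiction.

*Step 4: comparison of two convergent orbits.* Summing (3.12) along an orbit that tends to $u^*$, and using (3.11), gives

$$|Y|\lesssim Z\qquad\text{on }U_*.\tag{3.18}$$

Take two points of $U_*$ whose values of $Z$ lie in the same dyadic interval. By (3.14), their values of $Z$ remain comparable for all time. From now on $Z$ refers to the first orbit, and $\delta$ denotes the difference between the two orbits. Along both, $\rho\asymp Z$ and all variables are $O(Z)$. If $\Delta$ is the distance between the two states, each $O_m$ term differs between them by $O(Z^{m-1}\Delta)$.

We may replace $\rho$ by $|\hat\zeta|$ throughout (3.17), including in $m_j$. To see this, write

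$$\rho-|\hat\zeta|=\frac{|\zeta|^2-|\hat\zeta|^2}{|\zeta|+|\hat\zeta|}.$$

The numerator is $O_3$, and the denominator is Lipschitz and $\asymp Z$. So this quantity is $O(Z^2)$ and differs between the orbits by $O(Z\Delta)$. After the replacement, the remainders in (3.17) are still $O(Z^3)$, with differences $O(Z^2\Delta)$.

Next we remove the rotations. Along each orbit, let $\Theta_j$ start at $1$ and satisfy $\Theta_j^+=m_j\Theta_j$. Put $\xi_j=\hat\zeta_j/\Theta_j$. Then $\xi_j^+$ equals $(1-\gamma_j|\xi|)\xi_j$ plus the remainder in (3.17) divided by $\Theta_j^+$. Define

$$\delta_Y=\|\delta\hat Y\|_{W''(0)},\qquad \delta_\xi=\Big(\sum_j\frac{|\delta\xi_j|^2}{\gamma_j}\Big)^{1/2},\qquad \delta_\Theta=Z|\delta\Theta|,\qquad \delta_\eta=\|\delta\hat\eta\|_A.$$

Let $\Sigma$ be their sum, so that $\Delta\lesssim\Sigma$. We claim that there are $c,C>0$ and $\vartheta<1$ with $Z^+\le(1-cZ)Z$ and

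$$\begin{aligned}\delta_Y^+&\ge\delta_Y-CZ\delta_\xi-CZ^2\Sigma,\\ \delta_\xi^+&\le(1-cZ)\delta_\xi+CZ^2\Sigma,\\ \delta_\Theta^+&\le(1-cZ)\delta_\Theta+CZ(\delta_Y+\delta_\xi),\\ \delta_\eta^+&\le\vartheta\,\delta_\eta+CZ\Sigma.\end{aligned}\tag{3.19}$$

The bound on $Z^+$ was proved in Theorem 2. The first line holds because $I+|\xi|J$ does not decrease the $W''(0)$-norm, while $\hat Y$ and $\xi$ are $O(Z)$. The third line follows from the bound on $Z^+$ and $|\delta m_j|\lesssim\delta_Y+\delta_\xi$. The fourth follows from (3.16). For the second, expand the square of the weighted norm and use

$$\operatorname{Re}\,\big(|\xi|\xi-|\xi'|\xi'\big)\cdot\overline{(\xi-\xi')}\ \ge\ \tfrac12\big(|\xi|+|\xi'|\big)\,|\xi-\xi'|^2.$$

The remainders contribute $O(Z^2\Delta+Z^3|\delta\Theta^+|)=O(Z^2\Sigma)$ to $\delta_\xi^+$. This proves the claim.

Set $\nu=\min(1,c/(4C))$, and consider the conditions

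$$\delta_Y>0,\qquad \delta_\xi\le\nu\delta_Y,\qquad \delta_\Theta\le(4C/c)\,\delta_Y,\qquad \delta_\eta\le\delta_Y.\tag{3.20}$$

Suppose they hold, and let $q=(1-cZ/2)\delta_Y$. Then $\Sigma\lesssim\delta_Y$, and for small $\varepsilon$ the inequalities (3.19) give

$$\delta_Y^+\ge q,\qquad \delta_\xi^+\le\nu q,\qquad \delta_\Theta^+\le(4C/c)\,q,\qquad \delta_\eta^+\le q.$$

Thus (3.20) persists, and each sweep multiplies $\delta_Y/Z$ by at least $1+cZ/2$. Since $\sum_kZ_k=\infty$, this ratio is unbounded. That contradicts (3.18).

Hence (3.20) fails at the initial time. At that time $\delta_\Theta=0$ and $\xi=\hat\zeta$, so

$$|\delta\hat Y|\lesssim|\delta\hat\zeta|+|\delta\hat\eta|.$$

Each dyadic piece of $U_*$ is therefore a Lipschitz graph over a subset of the $(\hat\zeta,\hat\eta)$-space, which has real dimension $n-d$.

*Step 5: conclusion.* If $\tau$ is not exceptional, the derivative of $\Psi$ at the origin is invertible. For small $\varepsilon$, the sweep is then bi-Lipschitz from $U$ onto its image. So the points of $U$ whose orbits meet $U_*$ form a set of dimension at most $n-d$. The set $\{u_1=u_2\}$ also has dimension $n-d$. Every other orbit enters $U_0\setminus U_*$, and so satisfies alternative (ii). ∎

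## 4 Manifold valued imaging

We now verify the assumptions for specific manifolds and frames.

### 4.1 Generic images

**Proposition 1.** *For every grid with $N\ge2$ and every $\lambda>0$, the images $s$ whose minimizer has a simple contact form a nonempty open subset of $M^N$. If $d$ is even and the frame is orthogonal, then (C2) holds for almost every image in this set.*

*Proof.* Fix a pair of neighbours. The pairs $(u^*,a)$ for which exactly these neighbours coincide and $\|a\|<1$ form a nonempty manifold of dimension $n$. Equations (2.2) determine each $\exp_{u_i^*}^{-1}(s_i)$, and hence $s$, as a smooth function of $(u^*,a)$.

By convexity, $u^*$ is the minimizer for this $s$. Uniqueness of the minimizer makes the map $(u^*,a)\mapsto s$ injective, so its image is open by invariance of domain. Smooth maps between manifolds of equal dimension send null sets to null sets. It therefore suffices to prove (C2) for almost every $(y^*,a)$.

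Put $S=L-L^T$, so that

$$L^{-1}L^T=(I+H^{-1}S)^{-1}(I-H^{-1}S).$$

The eigenvalues of $H^{-1}S$ have the form $i\nu$ with $\nu$ real, and those of $R$ are $e^{-4i\arctan\nu}$. In particular, (C1) is equivalent to $\det S\ne0$, which forces $d$ to be even.

Let $G$ be diagonal. Rescaling the frame conjugates $R$, so we may take $G=I$. Then $S_{ij}=-\operatorname{sign}(i-j)\,b_ib_j$. For even $d$ the matrix $(\operatorname{sign}(i-j))$ is invertible. Indeed, subtracting consecutive rows shows that a null vector satisfies $x_{i+1}=-x_i$, and the first row then gives $x=0$. Thus $S$ is invertible exactly when no $b_j$ vanishes.

Condition (C2) fails exactly when a certain symmetric polynomial in the eigenvalues of $R$ vanishes. This polynomial is a rational function of $(G,b)$. It remains to find one $b$ for which (C2) holds.

Choose $b$ so that the eigenvalues $\pm i\nu_j$ of $S$ satisfy $\nu_j>0$ and $\nu_j>2\nu_{j+1}$. This is possible by induction on $d/2$. Appending two small nonzero entries to $b$ perturbs the old eigenvalues slightly and adds a small nonzero pair. No sum of three of the numbers $\pm\nu_j$ then vanishes.

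Now replace $b$ by $tb$. As $t\to0$, the eigenvalues of $R$ have arguments $\pm4t^2\nu_j+o(t^2)$. So (C2) holds for small $t>0$. ∎

### 4.2 Vector valued image denoising

In flat space, the failure to minimize extends to almost all starting points and to every constant time step.

**Corollary 1.** *Let $M=\mathbb R^d$ with the standard frame and $\phi_x(\xi)=x+\xi$. Assume a simple contact and (C2). For every constant $\tau>0$, we have $V_\infty>V^*$ for almost every $u^0\in\mathbb R^n$.*

*Proof.* Since $d\ge2$, on almost every coordinate line in $\mathbb R^n$ the moving atom meets none of its neighbours. On such a line the energy $f(t)$ is a quadratic plus a nonempty sum of terms $\lambda\sqrt{(t-t_i)^2+h_i^2}$ with $h_i\ne0$. The update $t\mapsto t^+$ is the unique solution of

$$\frac{t^+-t}{\tau}+\int_0^1f'\big(t+\theta(t^+-t)\big)\,d\theta=0.$$

It is real analytic by the implicit function theorem. It is not constant, since otherwise (3.1) would make $f$ a quadratic polynomial. Hence preimages of null sets under this map are null. By Fubini's theorem, the same holds for each coordinate update in $\mathbb R^n$, and so for the sweep.

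An orbit with $V_\infty=V^*$ enters $U$ and then meets $U_*\cup\{u_1=u_2\}$. This set is null by Steps 1–4 in the proof of Theorem 3. So is the union of its preimages. ∎

**Example.** Take $a=(\frac12,\frac12)$ and

$$V(u_1,u_2)=\tfrac12|u_1+a|^2+\tfrac12|u_2-a|^2+|u_1-u_2|,\qquad u_1,u_2\in\mathbb R^2.$$

The minimizer $(0,0)$ has a simple contact, and $W(y)=V^*+|y|^2$. Here $H_{11}=H_{22}=\frac34$ and $H_{12}=-\frac14$. The eigenvalues of $R$ are $e^{\pm4i\theta}$ with $\cos\theta=\frac13$. As $\theta/\pi$ is irrational, (C2) holds.

For every constant time step, the scheme therefore misses the minimum from almost every point of $\mathbb R^4$. From almost every point near the minimizer, the accumulation points of each atom form a whole circle about the origin.

### 4.3 DTI image denoising

The DTI experiment in [5] uses $M=\mathrm{Sym}^+(3)$ with the affine invariant metric, so $d=6$. Its frame consists of the constant matrices $\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$ for $i\le j$, where the $\mathbf e_i$ are the unit vectors of $\mathbb R^3$. Its retraction is

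$$\phi_X(\Xi)=X+\Xi+\tfrac12\,\Xi X^{-1}\Xi.$$

This frame is not orthogonal everywhere, which is why we allowed general frames.

**Corollary 2.** *With these choices, for every grid with $N\ge2$ and every $\lambda>0$, Theorems 1–3 apply to almost every image in the nonempty open set of images whose minimizer has a simple contact.*

*Proof.* The Gram matrix $G$ is a rational function of $y^*$ and is diagonal at $y^*=I$. The rational function detecting the failure of (C2) is thus a rational function of $(y^*,b)$. By the proof of Proposition 1 it is not identically zero, so it vanishes only on a null set. The first part of that proof transfers this conclusion to the images $s$. ∎

## 5 Conclusion and outlook

The convergence theorem of [5] cannot be extended to the TV energy for DTI, even if one discards null sets of images and starting points. Near the minimizers studied here, the scheme also has no $O(1/k^2)$ rate for time steps in a fixed compact interval. From an open set of starting points, no rule for choosing time steps below a given bound makes it converge to the minimizer. A remedy must change something else, for instance by smoothing the energy or varying the directions as in [14].

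Several cases remain open. We have not treated minimizers with several contacts or larger flat regions, or the particular starting point $u^0=s$. We therefore make no claim about the specific runs reported in [5]. Condition (C1) never holds in odd dimensions, so circle valued InSAR images need a different analysis. Finally, for $d\ge4$ it would be interesting to determine which invariant sets of the drift $v$ occur as sets of accumulation points.

## References

[1] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, 1988.

[2] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, 2014.

[3] M. Benaïm, *Dynamics of stochastic approximation algorithms*, Séminaire de Probabilités XXXIII, Springer, 1999.

[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. 195 (2022); arXiv:2001.07999.

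[5] E. Celledoni, S. Eidnes, B. Owren and T. Ringholm, *Dissipative numerical schemes on Riemannian manifolds with applications to gradient flows*, SIAM J. Sci. Comput. 40 (2018); arXiv:1804.08104.

[6] M. J. Ehrhardt, E. S. Riis, T. Ringholm and C.-B. Schönlieb, *A geometric integration approach to smooth optimisation: Foundations of the discrete gradient method*, arXiv:1805.06444.

[7] J. Friedman, T. Hastie, H. Höfling and R. Tibshirani, *Pathwise coordinate optimization*, Ann. Appl. Stat. 1 (2007).

[8] V. Grimm, R. I. McLachlan, D. McLaren, G. R. W. Quispel and C.-B. Schönlieb, *The use of discrete gradient methods for total variation type regularization problems in image processing*, arXiv:1603.07515.

[9] R. B. Howlett, *Coxeter groups and M-matrices*, Bull. London Math. Soc. 14 (1982).

[10] T. Itoh and K. Abe, *Hamiltonian-conserving discrete canonical equations based on variational difference quotients*, J. Comput. Phys. 76 (1988).

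[11] Y. Miyatake, T. Sogabe and S.-L. Zhang, *On the equivalence between SOR-type methods for linear systems and the discrete gradient methods for gradient systems*, J. Comput. Appl. Math. 342 (2018).

[12] T. G. Northrop, *The Adiabatic Motion of Charged Particles*, Interscience, 1963.

[13] M. J. D. Powell, *On search directions for minimization algorithms*, Math. Program. 4 (1973).

[14] E. S. Riis, M. J. Ehrhardt, G. R. W. Quispel and C.-B. Schönlieb, *A geometric integration approach to nonsmooth, nonconvex optimisation*, Found. Comput. Math. 22 (2022); arXiv:1807.07554.

[15] R. Ríos-Zertuche, *Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions*, arXiv:2007.11699.

[16] A. Weinmann, L. Demaret and M. Storath, *Total variation regularization for manifold-valued data*, SIAM J. Imaging Sci. 7 (2014); arXiv:1312.7710.
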